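\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rc}{\mathcal{R}}

\begin{document}
\title{Adaptive Video Streaming on Arbitrary Sample Paths: The Sharp Constant in the Utility--Buffer Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study video streaming from several helpers to several users when the link rates and the rate--quality profiles vary arbitrarily. Bethanabhotla, Caire and Neely showed that a drift plus penalty policy comes within $O(1/V)$ of the utility of a $T$-slot lookahead oracle, with average backlog $O(V)$. Their constants depend on the network size, the peak rates and a feasibility slack. We find the best possible guarantee, to first order, when no queue may ever hold more than $K$ maximum-size chunks. We use their macro-diversity model, with a zero-size quality level and continuously differentiable concave utilities of the average requested quality. For $K\gg T$, the least long-run loss per user that causal randomized policies can guarantee over all networks, as a fraction of the quality range, is
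\[
\big(1+O(\sqrt{T/K})\big)\,a_{T-1}^2\,\frac TK,\qquad a_0=0,\quad a_{i+1}=\frac{1+a_i^2}{2}.
\]
A centralized policy that knows $T$ attains this value. A decentralized policy loses at most $T/(K-T-2)$, and its deterministic version at most $(\sqrt T+1)^2/(K-T-2)$. These bounds involve neither the network size nor the peak rates, and require no slack. The matching converse uses one helper and many users.
\end{abstract}

\section{Introduction}

In a dense wireless network, a streaming user can fetch each video chunk from any of several {\em helpers} and at any of several quality levels. Mobility and variable bit-rate coding make a statistical model of such a system hard to justify, so guarantees that hold on every sample path are of particular interest. Neely \cite{universal,book} introduced the usual benchmark for this purpose: an oracle that sees each frame of $T$ slots in advance and must balance arrivals and service within it.

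Bethanabhotla, Caire and Neely \cite[Theorem 1]{bcn} applied this framework to streaming. Their drift plus penalty (DPP) policy, with parameter $V$, loses at most $\mathcal KT/V$ in utility. Here $\mathcal K$ grows with the number of links and the square of the peak rate. The time-averaged backlog is $O(V)$, with a constant inversely proportional to the slack in a strict feasibility condition.

The same orders hold for a later ``pull'' architecture \cite{pull}, and deterministic $O(V)$ queue bounds are known for flow control \cite{universal}. Related methods cover a single video client \cite{bola} and adversarial networks with bandit feedback \cite{dai}. Better tradeoffs are known under further assumptions. With i.i.d.\ states and a suitable dual function, the loss can be exponentially small in the buffer size \cite{floating}. With finitely many states, tracking algorithms have no long-run loss, but their backlog bounds depend on the size of the state or rate set \cite{az,lm}. Liang and Modiano \cite{lm} also prove that {\em total} regret plus final backlog is $\Omega(T)$, which does not bound the loss per slot. We are not aware of an earlier determination of the leading constant for arbitrary sample paths.

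{\bf Contributions:} We keep the macro-diversity model of \cite{bcn}, under assumptions (A1)--(A3) below, and limit every queue to $K$ maximum-size chunks at all times. Loss is measured per user, as a fraction of the quality range.

i) We give a centralized randomized policy with loss at most $a_{T-1}^2T/(K-4T-2)$ in every network.

ii) We prove that, in the worst case over networks, no causal policy has a smaller leading constant. This holds for every $T$, and uniformly in $T$ as $K/T\to\infty$.

iii) We give a decentralized randomized policy with loss at most $T/(K-T-2)$. Its coefficient $T$ exceeds the optimal one by at most $4$. A deterministic version has coefficient $(\sqrt T+1)^2$.

iv) The same guarantees hold against the utility of the {\em long-run} average qualities of any frame-balanced schedule whose averages converge. This benchmark can exceed that of \cite{bcn} by a constant for every $T$.

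Several tools are borrowed. The constant comes from a finite-horizon form of the martingale maximal inequality of Dubins and Schwarz \cite{ds}. We claim no novelty for that form, and the sequence $a_i$ is Moser's \cite{moser}. Reading a martingale inequality as an online strategy is an idea developed in \cite{acciaio,foster}. Nonlinear congestion prices are classical \cite{aap}. Weights based on running averages come from gradient scheduling \cite{kw,run}, and related weights were used against restricted adversaries in \cite{salem}. We also use bit-by-bit rounding \cite{lsv} and balanced sampling \cite{cube}.

Section \ref{sec:model} sets up the model. Section \ref{sec:policy} presents the policies and the theorems, Section \ref{sec:compare} compares them with DPP, and Section \ref{sec:end} discusses their scope. The longer proofs are in the Appendices.

\section{System Model}\label{sec:model}

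There are finitely many users and helpers. User $u$ can download from a nonempty set $\Hc_u$ of neighboring helpers that hold its file. In slot $t=0,1,\dots$ it requests chunk $t$ at one of finitely many levels. Level $m$ has size $B_u(m,t)$ and quality $D_u(m,t)$.

We measure the data of user $u$ in multiples of a known upper bound on its chunk size, and we map its quality range affinely onto $[0,1]$. Thus $B_u,D_u\in[0,1]$. If level $m_u(t)$ is chosen, the amounts $R_{hu}(t)\ge0$ requested from the helpers must satisfy $\sum_{h\in\Hc_u}R_{hu}(t)=B_u(m_u(t),t)$. We write $z^\pm=\max\{\pm z,0\}$.

\subsection{Wireless transmission channel}

Link $(h,u)$ has peak rate $C_{hu}(t)\ge0$ per slot. Each helper divides its slot among its users, and a user may receive from several helpers at once. The region $\Rc(t)$ of feasible rate vectors $\mu(t)$ is therefore given by
\[
\mu_{hu}(t)=\nu_{hu}C_{hu}(t),\qquad \nu_{hu}\ge0,\qquad \sum_u\nu_{hu}\le1\quad\text{for all }h .
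\]
This is the macro-diversity model, for which \cite[Theorem 1]{bcn} is stated.

\subsection{Queue dynamics and network state}

The transmission queues start empty and obey
\begin{equation}\label{queue}
Q_{hu}(t+1)=\big(Q_{hu}(t)-\mu_{hu}(t)\big)^++R_{hu}(t).
\end{equation}
The state $\omega(t)$ consists of the peak rates, sizes and qualities in slot $t$. A sample path is any fixed sequence of states satisfying (A1) and (A2).

\begin{itemize}
\item[(A1)] Every chunk has a level of size zero.
\item[(A2)] The peak rates are bounded, and all nonzero sizes are at least some $\beta\in(0,1]$.
\item[(A3)] Each utility $\phi_u$ is concave, nondecreasing and continuously differentiable on $[0,1]$. We extend it to negative arguments by its tangent at $0$.
\end{itemize}

A zero-size level and bounded rates are also assumed in \cite[Appendix B]{bcn}. A suitable $\beta$ exists whenever chunks consist of whole bits. The bounds in (A2) are unknown to our policies and do not appear in our results. Assumption (A3) is stronger than the continuity assumed in \cite{bcn}. It covers the $\alpha$-fair utilities with finite $\alpha$ when the lowest quality, before normalization, is positive.

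\begin{defn}
A policy is {\em causal} if its action in slot $t$ depends only on $\omega(0),\dots,\omega(t)$ and its own random choices. It has {\em buffer} $K$ if $Q_{hu}(t)\le K$ for all links, slots, sample paths and random choices. \hfill$\lozenge$
\end{defn}

\section{Problem Formulation and Optimal Scheduling Policies}\label{sec:policy}

As in \cite{bcn}, utility is a function of the time-averaged expected quality
\[
\overline D_u(t)=\frac1t\sum_{\tau<t}\E\,D_u(m_u(\tau),\tau).
\]
The expectation is over the random choices of the policy only.

Fix $T\ge1$, and let frame $j$ consist of slots $jT,\dots,(j+1)T-1$. Consider the feasible actions in frame $j$ for which, on every link, total requests do not exceed total offered service. Let $\phi_j^{\rm opt}$ be the largest value, over such actions, of $\sum_u\phi_u$ evaluated at the frame-average qualities. This is the benchmark of \cite{bcn}.

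\begin{defn}
The {\em minimax loss} $\eps^*(K,T)$ is the infimum of the $\eps\ge0$ with the following property. For every network and all utilities satisfying (A3), some causal policy with buffer $K$ achieves, on every sample path,
\begin{equation}\label{gap}
\liminf_{F\to\infty}\Big[\sum_u\phi_u\big(\overline D_u(FT)\big)-\frac1F\sum_{j<F}\phi_j^{\rm opt}\Big]\ge-\eps\sum_u\phi_u'(0).
\end{equation}
\hfill$\lozenge$
\end{defn}

We shall compete with a wider class of benchmarks.

\begin{defn}
A {\em reference schedule} is a feasible action sequence chosen with knowledge of the whole sample path. Its sizes, qualities and rates are $B_u^*(t)$, $D_u^*(t)$ and $\mu^*(t)$. It has {\em reach} $J$ if its offered service can be apportioned so that every request made in frame $j$ is covered, on its own link, by service in frames $j-J,\dots,j+J$. A {\em target} for it is a sequence $\gamma_u(t)\in[0,1]$ with $\sum_{\tau<t}(D_u^*(\tau)-\gamma_u(\tau))=o(t)$ for all $u$. \hfill$\lozenge$
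\end{defn}

The lookahead oracle has reach $0$, and its frame averages form a target. If the long-run average qualities of a schedule converge, their limits form a constant target.

\subsection{Dynamic scheduling policies}

Each policy first computes a deterministic {\em plan}, consisting of fractional requests $x_{hu}(t)\ge0$ and rates $\mu(t)\in\Rc(t)$. The helpers use the planned rates. The users round the planned requests to actual levels (Lemma \ref{lem:round}), and the rounding has no effect on the plan.

Let $f_{ut}(x)$ be the largest mean quality of a distribution on the levels of chunk $t$ with mean size at most $x$. This function is concave, takes values in $[0,1]$, and has slopes in $[0,1/\beta]$. The planned quality is $v_u(t)=f_{ut}(\sum_hx_{hu}(t))$. Let $\bar v_u(t)$ be its average over slots $\tau<t$, with $\bar v_u(0)=0$. Fairness is enforced by the positive weights
\[
\theta_u(t)=\phi_u'\big(\bar v_u(t)-\delta\big)+\frac1{t+1},
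\]
where $\delta\ge0$ is an allowance for rounding.

For a parameter $A>0$, put $r(p)=1/\max\{1,p\}$ and
\[
\ell(p)=\int_0^pr,\qquad \Lambda(p)=A\int_0^pr^2,\qquad W(p)=\int_0^p\Lambda .
\]
At a price $p$ per unit of data, no chunk larger than $r(p)$ is worth requesting. The function $\Lambda$ maps $[0,\infty)$ onto $[0,2A)$, with inverse
\[
p_A(q)=\begin{cases}q/A,&0\le q\le A,\\ A/(2A-q),&A\le q<2A.\end{cases}
\]
Set $p_A(q)=0$ for $q<0$, and let $\Phi_A(q)=\int_0^qp_A$. This is a convex, continuously differentiable barrier function on $(-\infty,2A)$.

\subsubsection{Decentralized plan, actions at the user nodes}
Each link has a virtual backlog $q_{hu}$, initially zero. At the start of a frame, user $u$ selects a helper $h\in\Hc_u$ with the smallest $q_{hu}$ and finds the unique $\hat p>0$ with
\begin{equation}\label{reserve}
\Lambda(\hat p)=q_{hu}+Tr(\hat p).
\end{equation}
It {\em reserves} $b=r(\hat p)$ for each chunk of the frame by adding $Tb$ to $q_{hu}$. In each slot of the frame it uses this helper only, and chooses
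\begin{equation}\label{release}
x_{hu}(t)\in\arg\max_{0\le x\le b}\big\{f_{ut}(x)-\Phi_A(q_{hu}-b+x)\big\}.
\end{equation}
It then releases the unused part by setting $q_{hu}\leftarrow(q_{hu}-b+x_{hu}(t))^+$.

\subsubsection{Decentralized plan, actions at the helper nodes}
Next, each helper $h$ chooses its feasible rates to
\begin{equation}\label{serve}
\text{minimize}\quad\sum_u\theta_u(t)\,\Phi_A\big(q_{hu}-\mu_{hu}(t)\big),
\end{equation}
and sets $q_{hu}\leftarrow(q_{hu}-\mu_{hu}(t))^+$. Every node uses only information from its neighbors. By (\ref{reserve}), $q_{hu}<2A$ at all times.

\subsubsection{Joint plan}
Here $\kappa:=A-T>0$, and a controller computes link prices $\lambda_{hu}(t)\ge0$. A subscript $u$ alone on $\lambda,q,x,\mu$ denotes a vector indexed by $\Hc_u$. Let $i=i(t)$ be the number of slots after $t$ in its frame. Let $M$ be the least value of $\ell(\min_h\lambda_{hu}(\tau))$ over the earlier slots $\tau$ of that frame, with $M=+\infty$ in the first slot. Define
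\begin{align}
s_{ut}(L)&=T+i-\big(Ta_i-\kappa(L-M)^+\big)^+\ \in(0,2T-1],\label{hedge}\\
G_{ut}(\lambda_u)&=\sum_hW(\lambda_{hu})-\int_0^{\ell(\min_h\lambda_{hu})}s_{ut}(L)\,dL,\notag\\
g_{ut}(\lambda_u)&=\max\Big\{f_{ut}\Big(\sum_hx_h\Big)-\lambda_u\cdot x:\ x\ge0,\ \sum_hx_h\le1\Big\}.\notag
\end{align}
Starting from $q(-1)=0$, the controller chooses $\lambda(t)\ge0$ to minimize
\begin{equation}\label{joint}
\sum_u\theta_u(t)\big[G_{ut}(\lambda_u)-\lambda_u\cdot q_u(t-1)+g_{ut}(\lambda_u)\big]+\max_{\mu\in\Rc(t)}\sum_u\theta_u(t)\,\lambda_u\cdot\mu_u .
\end{equation}
It takes maximizers $x_u(t)$ and $\mu(t)$ of the inner problems, and subgradients $q_u(t)\in\partial G_{ut}(\lambda_u(t))$, such that
\begin{equation}\label{kkt}
q_{hu}(t)\ge q_{hu}(t-1)+x_{hu}(t)-\mu_{hu}(t),\quad\text{with equality if }\lambda_{hu}(t)>0 .
\end{equation}
Appendix \ref{app:joint} shows that (\ref{joint}) is convex and that these choices exist.

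\subsection{Derivation of the guarantees}

At given prices, the oracle gains by sending each chunk in the cheapest slot of its frame. The decentralized plan limits this gain by making all prices nonincreasing within a frame, so that the gain telescopes. The joint plan hedges against it through the offset (\ref{hedge}). Both are analyzed through the following two properties.

A plan has {\em burst} $K_0$ if, on every link and for all $t_0\le t$,
\[
\sum_{\tau=t_0}^tx_{hu}(\tau)-\sum_{\tau=t_0+1}^t\mu_{hu}(\tau)\le K_0 .
\]
It is {\em $\eps$-certified} against a reference schedule if there are bounded prices $\lambda(t)$ such that $\mu(t)$ maximizes $\sum_u\theta_u(t)\lambda_u(t)\cdot\mu_u$ over $\Rc(t)$, and
\begin{equation}\label{cert}
\sum_{t\in I}\big[v_u(t)-D_u^*(t)-\lambda_u(t)\cdot(\mu_u(t)-\mu_u^*(t))\big]\ge-\eps|I|-O(1)
\end{equation}
for every user and every interval $I$ of whole frames. Here and in the Appendices, $O(1)$ may depend on the sample path and the parameters, but not on the time interval.

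\begin{lemma}\label{lem:fair}
If a plan is $\eps$-certified against a schedule with target $\gamma$, then
\[
\sum_u\phi_u(\bar v_u(t)-\delta)\ge\frac1t\sum_{\tau<t}\sum_u\phi_u(\gamma_u(\tau)-\eps-\delta)-o(1).
\]
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:fair}.\end{IEEEproof}

\begin{lemma}\label{lem:dec}
The decentralized plan has burst $2A+T$. It is $\frac{(1+4J)T}{2A}$-certified against every schedule of reach $J$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:dec}.\end{IEEEproof}

\begin{lemma}\label{lem:joint}
The joint plan has burst $2A+2T$. It is $\frac{a_{T-1}^2T}{2\kappa}$-certified against every schedule of reach $0$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:joint}.\end{IEEEproof}

\begin{lemma}\label{lem:round}
Consider a causal plan with burst $K_0$.

(a) It has a causal randomized rounding with buffer $K_0+2$ and $\overline D_u(t)\ge\bar v_u(t)-o(1)$.

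(b) If it places each chunk on one link, then for any $\delta>0$ it has a causal deterministic rounding with buffer $K_0+2+1/\delta$ and $\overline D_u(t)\ge\bar v_u(t)-\delta$.

Both roundings are local to the users.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:round}.\end{IEEEproof}

\subsection{Optimality}

\begin{thm}\label{thm:main}
Assume (A1)--(A3). In each case below, provided that the denominator is positive, there is a causal policy with buffer $K$ such that
\begin{equation}\label{main}
\liminf_{t\to\infty}\Big[\sum_u\phi_u\big(\overline D_u(t)\big)-\frac1t\sum_{\tau<t}\sum_u\phi_u\big(\gamma_u(\tau)-\eps\big)\Big]\ge0
\end{equation}
for every sample path, every reference schedule of the stated reach, and every target $\gamma$ for it.
\begin{align*}
&\text{(a) Centralized and randomized, reach }0:&\eps&=\frac{a_{T-1}^2T}{K-4T-2}.\\
&\text{(b) Decentralized and randomized, any reach }J:&\eps&=\frac{(1+4J)T}{K-T-2}.\\
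&\text{(c) Decentralized and deterministic, any reach }J:&\eps&=\frac{(1+4J)(\sqrt T+1)^2}{K-T-2}.
\end{align*}
The policies depend on $K$ and $T$ but not on $J$. In particular, (\ref{gap}) holds with these values of $\eps$ at $J=0$.
\end{thm}

\begin{IEEEproof}
For (a), use the joint plan with $2A=K-2T-2$. For (b), use the decentralized plan with $2A=K-T-2$. In both cases take $\delta=0$ and round by Lemma \ref{lem:round}(a).

For (c), use the decentralized plan with $\delta=(\sqrt T+1)/(K-T-2)$ and $2A=\sqrt T/\delta$, and round by Lemma \ref{lem:round}(b). The buffer is $2A+T+2+1/\delta=K$, and the total shift is $(1+4J)\sqrt T\delta+\delta\le\eps$.

In each case Lemmas \ref{lem:fair}--\ref{lem:round} give (\ref{main}), since $\phi_u$ is nondecreasing and Lipschitz. To obtain (\ref{gap}), take the oracle's frame averages as the target and use $\phi_u(\gamma-\eps)\ge\phi_u(\gamma)-\eps\phi_u'(0)$.
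\end{IEEEproof}

\begin{thm}\label{thm:conv}
Let $n$ be an integer with $1\le n\le T-1$, and let $K\ge20nT$. Consider one helper and $N$ users. For every causal policy with buffer $K$, there is a sample path, with two levels per chunk, on which the $T$-slot oracle can request every chunk at quality $1$, whereas
\[
\limsup_{F\to\infty}\Big[1-\frac1N\sum_u\overline D_u(FT)\Big]\ge a_n^2\,\frac TK\Big(1-\frac{14nT}K\Big)-\frac TN .
\]
\end{thm}
\begin{IEEEproof}See Appendix \ref{app:conv}.\end{IEEEproof}

\begin{cor}\label{cor:exact}
For $T\ge2$ and $K\ge400T$,
\[
\Big(1-18\sqrt{T/K}\Big)\frac{a_{T-1}^2T}K\le\eps^*(K,T)\le\Big(1+\frac{6T}K\Big)\frac{a_{T-1}^2T}K .
\]
Hence $\lim_{K\to\infty}K\eps^*(K,T)=a_{T-1}^2T$, and this limit lies in $[T-4,T)$.
\end{cor}

\begin{IEEEproof}
The upper bound follows from Theorem \ref{thm:main}(a), since $4T+2\le5T$.

The numbers $e_i=1-a_i>0$ satisfy $e_{i+1}=e_i(1-e_i/2)$, so $1/e_{i+1}\ge1/e_i+1/2$. Thus $a_i^2\ge1-4/(i+2)$, which gives the range of the limit.

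For the lower bound, take $n=\min\{T-1,\lfloor\sqrt{K/T}\rfloor\}$. Then $K\ge20nT$, $nT/K\le\sqrt{T/K}$ and $a_n^2\ge a_{T-1}^2(1-4\sqrt{T/K})$. Apply Theorem \ref{thm:conv} with $\phi_u(D)=D$ and let $N\to\infty$.
\end{IEEEproof}

For example, the limit is $1/2$ for $T=2$ and $75/64$ for $T=3$. For $T=1$, Theorem \ref{thm:main}(a) gives zero loss.

\begin{remark}
{\em Other utilities.} Suppose that all users share a strictly increasing utility $\phi$ satisfying (A3). On the path of Theorem \ref{thm:conv}, $\gamma\equiv1$ is a target, while $\sum_u\phi(\overline D_u)\le N\phi(\frac1N\sum_u\overline D_u)$. So the shift in Theorem \ref{thm:main}(a) is first-order optimal for every such $\phi$. \hfill$\lozenge$
\end{remark}

\section{Comparison with the DPP Policy}\label{sec:compare}

\subsection{Unknown lookahead}
The DPP policy does not need to know the lookahead of its competitor. Theorem \ref{thm:main}(c) keeps this property, because a $T'$-slot oracle has reach $\lceil(T'-1)/T\rceil$. With $T=1$ and $K>3$, a single deterministic decentralized policy loses at most $4(4T'-3)/(K-3)$ for all $T'$ at once.

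\subsection{Dependence on chunk sizes}
No tuning of $V$ gives DPP a guarantee that is uniform in the chunk sizes. Take one link, $\phi(D)=D$, and two levels with (size, quality) equal to $(0,0)$ and $(B,1)$. The policy of \cite{bcn} accepts a chunk if $QB<\Theta$ and rejects it if $QB>\Theta$. Its virtual queue $\Theta$ starts at zero, never exceeds $V+1$, and grows by one at each rejection while it is below $V$.

In a permanent outage with $B=\beta$, buffer $K$ forces all late chunks to be rejected, so $V\le K\beta$. With the same $V$ and $B=1$, we then have $Q\le K\beta+2$. Now let the link have rate $T$ in one slot of each frame and rate zero otherwise. The oracle requests every chunk, while DPP requests a long-run fraction at most $(K\beta+2)/T$. For $\beta\le1/K$, its loss is at least $1-3/T$.

\subsection{The long-run benchmark}
Take one helper, two users, $\phi_u(D)=\log(1+D)$, and levels $(0,0)$ and $(1,1)$. Divide time into phases of lengths $1,2,3,\dots$. User 1 always has peak rate $1$. User 2 has peak rate $1$ in odd phases and $0$ in even phases.

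For every $T$, the benchmark of \cite{bcn} is at most $\log\frac32+\frac12\log2<0.76$. Serving user 2 in odd phases and user 1 in even phases is a schedule of reach $0$ with constant target $(\frac12,\frac12)$. Our policies therefore achieve at least $2\log\frac32-2\eps>0.81-2\eps$.

\section{Discussion and Conclusions}\label{sec:end}

Under (A1)--(A3), the worst-case cost of causality with buffer $K$ is $a_{T-1}^2T/K$ to first order. Decentralized deterministic control attains the same asymptotic value when both $T$ and $K/T$ are large.

The converse concerns peak backlog, and it is tight only when $N$ is much larger than $K$. We have not determined the constant for an average backlog constraint or for a fixed number of users, nor for deterministic or decentralized policies at fixed $T$. As in \cite[Theorem 1]{bcn}, the guarantees concern long-run requested quality and do not cover playback deadlines. Our proofs use convexity of $\Rc(t)$, so they do not cover the unique association model.

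\appendices

\section{Proof of Lemma \ref{lem:fair}}\label{app:fair}

Let $\psi(v)=\sum_u\phi_u(v_u-\delta)$. We have $\bar v(t+1)-\bar v(t)=(v(t)-\bar v(t))/(t+1)$ and $\theta(t)=\nabla\psi(\bar v(t))+o(1)$. Uniform continuity of $\nabla\psi$, followed by concavity, gives
\begin{align*}
(t+1)\psi(\bar v(t+1))-t\psi(\bar v(t))&=\psi(\bar v(t))+\theta(t)\cdot(v(t)-\bar v(t))+o(1)\\
&\ge\psi(\gamma(t)-\eps\mathbf1)+\theta(t)\cdot(v(t)-\gamma(t)+\eps\mathbf1)-o(1).
\end{align*}
Put $e_u=v_u-\gamma_u+\eps-\lambda_u\cdot(\mu_u-\mu_u^*)$. Since $\mu(t)$ maximizes the weighted rate, the last inner product is at least $\theta(t)\cdot e(t)$. It remains to show that $\sum_{\tau<t}\theta_u(\tau)e_u(\tau)\ge-o(t)$ for each $u$.

The sequence $e_u$ is bounded. By (\ref{cert}) and the definition of a target, its sum over any subinterval of $[0,t)$ is at least $-o(t)$, uniformly in the subinterval.

Fix $\eta\in(0,1)$. The slots $\tau<\eta t$ contribute $O(\eta t)$. Cut the remaining slots into at most $\eta^{-2}+1$ blocks of at most $\lceil\eta^2t\rceil$ slots each. On a block, $\bar v_u$ varies by at most $\eta$. Hence $\theta_u$ stays within $w(\eta)+o(1)$ of its first value, where $w$ is the modulus of continuity of $\phi_u'$. That first value is nonnegative and bounded. The whole sum is therefore at least $-O(\eta+w(\eta))t-o(t)$. Let $t\to\infty$ and then $\eta\to0$.

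\section{Proof of Lemma \ref{lem:dec}}\label{app:dec}

Fix a user and drop its index. Let $\lambda_h(t)=p_A(q_h)$ at the end of slot $t$. The first-order condition for (\ref{serve}) is the weighted-rate maximization required of a certificate. Let $x(t)$ be the planned size, and $\pi(t)$ the price of the selected link just after the release in slot $t$. The first-order condition for (\ref{release}) says that
\begin{equation}\label{foc}
x(t)\ \text{maximizes}\ f_t(x)+\pi(t)(b-x)\ \text{on }[0,b].
\end{equation}

{\em Burst.} On a given link, over slots $t_0+1,\dots,t$, reservations minus releases minus offered service total less than $2A$. For a frame that starts in this interval, the reservation minus the releases up to $t$ is at least the planned requests up to $t$. Each remaining chunk of $[t_0,t]$ planned on this link belongs to the frame of $t_0$. It contributes either $0$ or $-(b-x)$, and both are at least $x-1$. There are at most $T$ such chunks, so the plan has burst $2A+T$.

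{\em Bounded prices.} If $x(t)>0$, then $\pi(t)\le1/\beta$ by (\ref{foc}). If $x(t)=0$ throughout a frame, the whole reservation is released. By induction, all prices at frame ends are at most $1/\beta$. Equation (\ref{reserve}) then gives $\hat p\le(1+T/A)/\beta$.

{\em One chunk.} Let $\alpha_j$ be the smallest price among the user's links just before the reservation of frame $j$, with $\alpha_j=0$ for $j\le0$. Prices do not increase after the reservation. So, throughout frame $j$,
\begin{equation}\label{mono}
\alpha_{j+1}\le\pi(t)\le\hat p,\qquad\lambda_h(t)\ge\alpha_{j+1}\quad\text{for all }h.
\end{equation}
Put $c_j=\min_{|k|\le J}\alpha_{j+1+k}$. Compare $x(t)$ with $\min\{B^*,b\}$ in (\ref{foc}). When $B^*>b$, use $f_t(b)\ge D^*b/B^*\ge D^*-(B^*-b)/B^*$. In both cases,
\[
v+\pi(b-x)\ge D^*+c_j(b-B^*)-E,
\]
where $E=(B^*-b)(1/B^*-c_j)^+$ if $B^*>b$, and $E=0$ otherwise.

We have $r\ge b$ on $[0,\hat p]$. If $E>0$, then also $c_j<1/B^*<\hat p$, and $r\ge B^*$ on $[c_j,1/B^*]$. Hence $E\le\int_{c_j}^{\hat p}(r-b)$ in all cases, and
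\begin{equation}\label{chunk}
v+\pi(b-x)\ge D^*-c_jB^*+b\hat p-\ell(\hat p)+\ell(c_j).
\end{equation}

{\em One reservation.} The function $w(p)=(\Lambda(p)-\Lambda(\alpha_j))/(Tr(p))$ rises from $0$ to $1$ on $[\alpha_j,\hat p]$. Since $r$ is nonincreasing, $w'\ge Ar/T$ almost everywhere. Therefore
\begin{equation}\label{area}
\int_{\alpha_j}^{\hat p}r\le\frac TA,\qquad\int_{\alpha_j}^{\hat p}r(1-w)\le\frac T{2A}.
\end{equation}
Integrating by parts, we find that the reservation raises $\sum_h\Phi_A(q_h)$ by
\[
\int_{\alpha_j}^{\hat p}p\,d\Lambda(p)=Tb\hat p-T\int_{\alpha_j}^{\hat p}rw\le T\big[b\hat p-\ell(\hat p)+\ell(\alpha_j)\big]+\frac{T^2}{2A}.
\]

{\em Summation.} By convexity, a release lowers $\sum_h\Phi_A(q_h)$ by at least $\pi(b-x)$, and a service step lowers it by at least $\lambda\cdot\mu$. Let $Y_j$ be its value before the reservation of frame $j$. Summing (\ref{chunk}) over that frame gives
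\begin{equation}\label{frame}
\sum_t\big[v-D^*-\lambda\cdot\mu+c_jB^*\big]\ge Y_{j+1}-Y_j+T\big[\ell(c_j)-\ell(\alpha_j)\big]-\frac{T^2}{2A}.
\end{equation}
Now sum over $F$ consecutive frames. By (\ref{mono}), the reference schedule serves the requests of frame $j$ at prices at least $c_j$. Hence $\sum c_jB^*\le\sum\lambda\cdot\mu^*+O(1)$.

Put $d_j=\ell(\alpha_{j+1})-\ell(\alpha_j)$. By (\ref{mono}) and (\ref{area}), $d_j\le T/A$. Since $\sum d_j=O(1)$, both $\sum d_j^+$ and $\sum d_j^-$ are at most $FT/A+O(1)$. Moreover,
\[
\ell(c_j)-\ell(\alpha_j)\ge d_j-\sum_{k=1}^J\big(d_{j+k}^-+d_{j+1-k}^+\big).
\]
The right sides of (\ref{frame}) thus sum to at least $-(1+4J)FT^2/(2A)-O(1)$. This proves (\ref{cert}).

\section{Proof of Lemma \ref{lem:joint}}\label{app:joint}

{\em Existence.} We drop the user index where possible. Since $s_t>0$,
\[
G_t(\lambda)=\max_h\Big[\sum_{h'}W(\lambda_{h'})-\int_0^{\ell(\lambda_h)}s_t\Big].
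\]
Each bracket is continuously differentiable. It is also convex, because $s_t$ has slope at most $\kappa$ and $r'\le0$, so that $\Lambda(p)-s_t(\ell(p))r(p)$ has derivative at least $(A-\kappa)r^2$ almost everywhere. Hence $G_t$ is convex.

Write $\alpha_t=\min_h\lambda_h(t)$ and $L_t=\ell(\alpha_t)$. Every subgradient of $G_t$ at $\lambda(t)$ has the form
\begin{equation}\label{subgrad}
q_h(t)=\Lambda(\lambda_h(t))-s_t(L_t)\,r(\alpha_t)\,w_h,
\end{equation}
where $w$ is a probability vector supported on $\{h:\lambda_h(t)=\alpha_t\}$. In particular, $1-2T\le q_h(t)<2A$.

The slope of $W$ tends to $2A>q_h(t-1)$, the integral in $G_t$ grows logarithmically, and both inner maxima are nonnegative. So (\ref{joint}) is coercive on $\lambda\ge0$ and has a minimizer. All its terms are finite convex functions on the whole space. Its subgradient optimality condition, divided by $\theta_u(t)>0$, is exactly (\ref{kkt}).

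{\em Burst and bounded prices.} Summing (\ref{kkt}) over $t_0+1,\dots,t$ and adding $x_h(t_0)\le1$ gives burst $2A+2T$.

If $\lambda_h(t)>1/\beta$, then $x_h(t)=0$, and (\ref{kkt}) gives $q_h(t)\le q_h(t-1)$. Otherwise $q_h(t)\le\Lambda(1/\beta)$ by (\ref{subgrad}). By induction and (\ref{subgrad}),
\[
\Lambda(\lambda_h(t))-2Tr(\lambda_h(t))\le q_h(t)\le\Lambda(1/\beta)<2A .
\]
The left side tends to $2A$ as the price grows, so the prices are bounded.

{\em The gain of the reference schedule.} Let $c$ be the least $\alpha_t$ in a frame. The map $p\mapsto\min\{1,pB^*\}$ has slope at most $r(p)$. Hence, in that frame,
\[
v-\lambda\cdot x=g_t(\lambda)\ge(D^*-\alpha_tB^*)^+\ge D^*-\min\{1,\alpha_tB^*\}\ge D^*-cB^*-\big(L_t-\ell(c)\big).
\]
Reach $0$ gives $\sum_tcB^*\le\sum_t\lambda\cdot\mu^*$ over the frame. By (\ref{kkt}), $\lambda(t)\cdot(x(t)-\mu(t))=\lambda(t)\cdot(q(t)-q(t-1))$. After summation by parts, the left side of (\ref{cert}) is therefore at least
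\begin{equation}\label{reduce}
-\sum_{t\in I}q(t)\cdot\big(\lambda(t+1)-\lambda(t)\big)-\sum_{\text{frames in }I}\Big(\sum_tL_t-T\min_tL_t\Big)-O(1).
\end{equation}

{\em The gain of the plan.} Put
\[
y_t=L_{t+1}-L_t,\qquad H(y)=\int_0^{|y|}\min\{\kappa z,T\}\,dz,\qquad\mathcal B(p',p)=\int_p^{p'}\big(\Lambda(z)-\Lambda(p)\big)\,dz\ge0 .
\]
We first show that
\begin{equation}\label{breg}
\sum_h\mathcal B\big(\lambda_h(t+1),\lambda_h(t)\big)\ge\mathcal B(\alpha_{t+1},\alpha_t)\ge H(y_t).
\end{equation}
For the first inequality, keep a single term. If $\alpha_{t+1}\ge\alpha_t$, use a link that is cheapest at time $t$. Otherwise use one that is cheapest at time $t+1$.

For the second, note that $\log r=-(\ell-1)^+$ is $1$-Lipschitz as a function of $\ell$, and that $d\Lambda=Ar\,d\ell$. Thus, with $z=|\ell(p)-L_t|$,
\[
\frac{|\Lambda(p)-\Lambda(\alpha_t)|}{r(p)}\ge A(1-e^{-z})\ge\frac{\kappa z+Tz}{1+z}\ge\min\{\kappa z,T\}.
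\]
Integrating against $d\ell=r\,dp$ proves (\ref{breg}).

Concavity of $\ell$ gives $r(\alpha_t)\,w\cdot(\lambda(t+1)-\lambda(t))\ge r(\alpha_t)(\alpha_{t+1}-\alpha_t)\ge y_t$. Together with (\ref{subgrad}), (\ref{breg}) and $s_t>0$, this yields
\begin{equation}\label{gain}
-q(t)\cdot\big(\lambda(t+1)-\lambda(t)\big)\ge s_t(L_t)y_t+H(y_t)-\sum_h\big[W(\lambda_h(t+1))-W(\lambda_h(t))\big].
\end{equation}

{\em A pathwise maximal inequality.} Let $U_i(z)=\big((Ta_i-\kappa z)^+\big)^2/(2\kappa)$. For $i\ge1$ and all real $z$,
\begin{equation}\label{bellman}
Tz^-+U_{i-1}(z^+)\le U_i(z).
\end{equation}
For $z\ge0$ this holds because $a_{i-1}\le a_i$. For $z=-Tk/\kappa$ with $k\ge0$, the identity $a_{i-1}^2=2a_i-1$ shows that the right side exceeds the left by $T^2(a_i+k-1)^2/(2\kappa)$.

Fix $d\ge0$ and consider the function
\[
y\mapsto T(d+y)^-+U_{i-1}\big((d+y)^+\big)-U_i(d)-U_i'(d)y .
\]
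It is at most $\kappa y^2/2$, by (\ref{bellman}) and because $U_i'$ is $\kappa$-Lipschitz. It is also $T$-Lipschitz, since its first two terms together have slopes in $[-T,0]$ and $-U_i'(d)\in[0,T]$. Hence it is at most $H(y)$.

Within a frame, let $M_t=\min_{\tau\le t}L_\tau$ and $i=i(t)$, and define
\[
P_t=\sum_{\tau\le t}L_\tau+iL_t-TM_t+U_i(L_t-M_t),
\]
where $\tau$ ranges over that frame only. In the first slot, $P_t=T^2a_{T-1}^2/(2\kappa)$. In the last slot, $P_t=\sum_\tau L_\tau-T\min_\tau L_\tau$.

With $d=L_t-M_t$, definition (\ref{hedge}) reads $s_t(L_t)=T+i+U_i'(d)$. For $i\ge1$ we obtain
\[
P_{t+1}-P_t=iy_t+T(d+y_t)^-+U_{i-1}\big((d+y_t)^+\big)-U_i(d)\le\big(s_t(L_t)-T\big)y_t+H(y_t).
\]
For $i=0$ the last expression is nonnegative, because then $s_t\equiv T$. So in every frame
\[
\sum_t\big[(s_t(L_t)-T)y_t+H(y_t)\big]\ge\sum_tL_t-T\min_tL_t-\frac{T^2a_{T-1}^2}{2\kappa}.
\]
Insert this and (\ref{gain}) into (\ref{reduce}). The terms $Ty_t$ and the differences of $W$ telescope to $O(1)$. What remains is $-a_{T-1}^2T|I|/(2\kappa)-O(1)$, as required.

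\section{Proof of Lemma \ref{lem:round}}\label{app:round}

Iterating (\ref{queue}) gives
\[
Q_{hu}(t+1)=\max_{t_0\le t}\Big[\sum_{\tau=t_0}^tR_{hu}(\tau)-\sum_{\tau=t_0+1}^t\mu_{hu}(\tau)\Big].
\]
For the buffer claims, it therefore suffices to bound $\sum(R_{hu}-x_{hu})$ on every interval by $2$ in case (a) and by $2+1/\delta$ in case (b).

{\em (a)} Fix a user, and let $x=\sum_hx_h(t)$. The linear program defining $f_t(x)$ has an optimal solution supported on at most two levels. Let their sizes be $B_0\le B_1$, and let $w$ be the weight on the second. Round $w$ down to a multiple of $2^{-k_t}$, where $k_t=\lceil\log_2(t+2)\rceil$. This loses at most $2^{-k_t}$ in quality and leaves a mean size $x'(t)\le x$.

The user has independent fair signs $\zeta_1,\zeta_2,\dots$, each drawn once, and counters $e_1,e_2,\dots$, initially zero. For $k=k_t,\dots,1$, if $w$ is an odd multiple of $2^{-k}$, it sets $s=-1$ when $e_k>0$ and $s=1$ otherwise, and updates
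\[
w\leftarrow w+\zeta_ks2^{-k},\qquad e_k\leftarrow e_k+s(B_1-B_0).
\]
At the end $w\in\{0,1\}$, and this selects the level.

The inputs of stage $k$ in all slots, and hence the signs $s$ used there, depend only on $(\zeta_{k'})_{k'>k}$. Every update of $w$ thus has mean zero, which proves the quality claim. Also $|e_k|\le1$ at all times. So the cumulative requested size differs from $\sum_\tau x'(\tau)$ by $|\sum_k\zeta_k2^{-k}e_k|\le1$.

To assign data to helpers, keep a first-in first-out list of credits, initially one unit labeled with any helper in $\Hc_u$. In slot $t$, append $x'(t)$ units, labeled with helpers in the planned proportions. Then remove as many units as the chosen level requires, and request the data according to their labels. After each slot the list holds between $0$ and $2$ units. Requests on a link over any interval therefore exceed the planned ones by at most $2$.

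For the decentralized plan, one can run this procedure separately on each link. Every chunk then comes from a single helper.

{\em (b)} Let $A'=1+1/(2\delta)$. Each link has a counter $z$, initially zero. When a chunk is planned on the link with size $x$, set $z\leftarrow(z-x)^+$ and $p=p_{A'}(z)$. Request on this link a level $(B,D)$ that maximizes $D-pB$, and set $z\leftarrow z+B$.

By (A1), $pB\le1$. So $B\le\rho:=r(p)=\min\{1,(2A'-z)/A'\}$, where $z$ is the value before the last update. Since $A'>1$, the counter stays below $2A'=2+1/\delta$. This gives the interval bound.

We have $p_{A'}'=1/(A'r(p_{A'})^2)$, and $r(p_{A'}(\cdot))$ is $1/A'$-Lipschitz. Hence, for $0\le y\le\rho$,
\[
p_{A'}(z+y)-p\le\frac1{\rho-y/A'}-\frac1\rho\le\frac y{(A'-1)\rho^2}.
\]
The second update therefore raises $\Phi_{A'}(z)$ by at most $pB+\delta$, while the first lowers it by at least $px$. Since $D-pB\ge f_t(x)-px$, the quantity $D-f_t(x)+\delta$ is at least the net change of $\Phi_{A'}(z)$. Summing and using $\Phi_{A'}\ge0$ proves the quality claim.

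\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

We construct a random sample path that is independent of the policy.

{\em A martingale.} A walk $\xi$ starts a frame at $0$ and is {\em active}. After slot $l\in\{0,\dots,n\}$ of the frame, an active walk moves down by $1-a_{n-l}$ with probability $a_{n-l}$. Otherwise it moves up by $a_{n-l}$ and stays there, and we say that it {\em stops at} slot $l$. Since $a_0=0$, every walk stops by slot $n$ and does not move after that slot.

The walk is a martingale with values in $[-n,1]$. Its expected total descent and its final variance both obey the recursion $X_i=a_i(1-a_i+X_{i-1})$ with $X_0=0$. Because $a_{i-1}^2=2a_i-1$, both equal $a_n^2$.

{\em The sample path.} Put $\sigma=2T/K$ and $\eta=2n\sigma\le1/5$. User $u$ begins frame $j$ with a cost $c_{uj}\in[\eta,1/\eta]$, where $c_{u0}=1$. Its chunks in this frame have levels $(0,0)$ and $(b_{uj},1)$, where $b_{uj}=r(c_{uj})\ge\eta$. It starts a new walk $\xi_u$, and its cost in slot $t$ is
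\[
c_u(t)=c_{uj}+\sigma\xi_u(t)/b_{uj}.
\]
Then $c_u(t)\ge\eta/2$ and $b_{uj}c_u(t)\le1+\sigma$. The next initial cost $c_{u,j+1}$ is the last cost of frame $j$, clipped to $[\eta,1/\eta]$. Let $\chi_{uj}\ge0$ be the amount clipped downward.

In slot $l$ of the frame, give each active user the weight $w_u=Tb_{uj}c_u(t)\le T$. Set
\[
Z(t)=T+(1-a_{n-l})\sum_{u\text{ active}}w_u,\qquad C_u(t)=Z(t)/c_u(t),
\]
with $Z(t)=T$ for $l>n$. Assumptions (A1) and (A2) hold. The rate constraint becomes $\sum_uc_u(t)\mu_u(t)\le Z(t)$.

We couple the walks so that the users stopping at slot $t$ always have total weight at most $Z(t)$. Consider the polytope of vectors $z$, indexed by the active users, with $0\le z_u\le1$ and $w\cdot z=Z(t)-T$. It contains the constant vector with entries $1-a_{n-l}$, and each of its vertices has at most one fractional coordinate. Draw a vertex whose mean is that constant vector, and round its fractional coordinate without bias. Stop the users whose coordinate is $1$. Each user then has the correct stopping probability given the entire past.

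The oracle serves the whole frame demand $Tb_{uj}$ of user $u$ in the slot at which $u$ stops. The coupling makes this feasible, so the oracle can request every chunk at quality $1$. Moreover, $Z(t)-T$ is the conditional mean of the weight that stops at $t$. Conditionally on the start of frame $j$, and summing over its slots, we get
\begin{equation}\label{deficit}
\E\sum_tZ(t)=T^2+T\sum_u\big(b_{uj}c_{uj}-\sigma a_n^2\big),\qquad\E\sum_tb_{uj}c_u(t)=Tb_{uj}c_{uj}.
\end{equation}

{\em Clipping.} Let $\Gamma$ be the continuously differentiable convex function that vanishes below $\eta$ and has $\Gamma''=r^2$ above $\eta$. Then $\Gamma'(1/\eta)=2(1-\eta)$. Between $c_{uj}$ and the last cost of the frame, $r\le b_{uj}/(1-n\sigma)$. By Taylor's formula, the frame raises $\E\,\Gamma$ by at most
\[
\frac{\sigma^2a_n^2}{2(1-n\sigma)^2}\le\frac{\sigma^2a_n^2}{2(1-\eta)} .
\]
Upward clipping leaves $\Gamma$ unchanged, and downward clipping lowers it by at least $2(1-\eta)\chi_{uj}$. Since $\Gamma\ge0$,
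\begin{equation}\label{clip}
\E\sum_{j<F}\chi_{uj}\le\frac{F\sigma^2a_n^2}{4(1-\eta)^2}+O(1).
\end{equation}

{\em The loss of a causal policy.} Let $I_u(t)$ indicate that the policy chooses quality $0$. By (\ref{queue}), $R_u(t)\le\mu_u(t)+Q_u(t+1)-Q_u(t)$. Hence
\begin{equation}\label{skip}
(1+\sigma)\sum_uI_u(t)\ge\sum_uc_u(t)\big(b_{uj}-R_u(t)\big)\ge\sum_ub_{uj}c_u(t)-Z(t)-\sum_uc_u(t)\big(Q_u(t+1)-Q_u(t)\big).
\end{equation}
Summation by parts gives
\[
\sum_{t<FT}c_u(t)\big(Q_u(t+1)-Q_u(t)\big)=\sum_{t<FT}Q_u(t+1)\big(c_u(t)-c_u(t+1)\big)+O(1).
\]
By causality, $Q_u(t+1)$ is determined before the next step of the walks. The terms within a frame therefore have mean zero. The term at the end of frame $j$ is at most $K\chi_{uj}$.

Let $\rho_F=1-\frac1N\sum_u\overline D_u(FT)$, which is a function of the sample path. Sum (\ref{skip}) over $t<FT$, take expectations, and use (\ref{deficit}) and (\ref{clip}). This gives
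\[
(1+\sigma)\liminf_F\E\rho_F\ge\sigma a_n^2-\frac{K\sigma^2a_n^2}{4T(1-\eta)^2}-\frac TN=a_n^2\frac TK\Big(2-\frac1{(1-\eta)^2}\Big)-\frac TN .
\]
For $\eta\le1/5$ we have $(1-\eta)^{-2}\le1+3\eta$, and $1/(1+\sigma)\ge1-\eta/2$. As $\eta=4nT/K$,
\[
\liminf_F\E\rho_F\ge a_n^2\frac TK\Big(1-\frac{14nT}K\Big)-\frac TN .
\]
Finally, $0\le\rho_F\le1$, so Fatou's lemma gives $\E\limsup_F\rho_F\ge\limsup_F\E\rho_F$. Some sample path therefore satisfies the stated bound.

\begin{thebibliography}{99}
\bibitem{universal} M. J. Neely, ``Universal scheduling for networks with arbitrary traffic, channels, and mobility,'' arXiv:1001.0960, 2010.
\bibitem{book} M. J. Neely, {\em Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{bcn} D. Bethanabhotla, G. Caire, and M. J. Neely, ``Adaptive video streaming for wireless networks with multiple users and helpers,'' arXiv:1304.8083, 2013.
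\bibitem{pull} D. Bethanabhotla, G. Caire, and M. J. Neely, ``Adaptive video streaming in MU-MIMO networks,'' arXiv:1401.6476, 2014.
\bibitem{bola} K. Spiteri, R. Urgaonkar, and R. K. Sitaraman, ``BOLA: Near-optimal bitrate adaptation for online videos,'' in {\em Proc. IEEE INFOCOM}, 2016.
\bibitem{dai} Y. Dai and L. Huang, ``Adversarial network optimization under bandit feedback: Maximizing utility in non-stationary multi-hop networks,'' arXiv:2408.16215, 2024.
\bibitem{floating} S. Supittayapornpong and M. J. Neely, ``Achieving utility-delay-reliability tradeoff in stochastic network optimization with finite buffers,'' arXiv:1501.03457, 2015.
\bibitem{az} M. Andrews and L. Zhang, ``Scheduling over nonstationary wireless channels with finite rate sets,'' {\em IEEE/ACM Trans. Netw.}, vol. 14, 2006.
\bibitem{lm} Q. Liang and E. Modiano, ``Network utility maximization in adversarial environments,'' arXiv:1712.08672, 2017.
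\bibitem{ds} L. E. Dubins and G. Schwarz, ``A sharp inequality for sub-martingales and stopping-times,'' {\em Ast\'erisque}, vol. 157--158, pp. 129--145, 1988.
\bibitem{moser} L. Moser, ``On a problem of Cayley,'' {\em Scripta Math.}, vol. 22, 1956.
\bibitem{acciaio} B. Acciaio, M. Beiglb\"ock, F. Penkner, W. Schachermayer, and J. Temme, ``A trajectorial interpretation of Doob's martingale inequalities,'' {\em Ann. Appl. Probab.}, vol. 23, 2013.
\bibitem{foster} D. J. Foster, A. Rakhlin, and K. Sridharan, ``Online learning: Sufficient statistics and the Burkholder method,'' in {\em Proc. COLT}, 2018.
\bibitem{aap} B. Awerbuch, Y. Azar, and S. Plotkin, ``Throughput-competitive on-line routing,'' in {\em Proc. IEEE FOCS}, 1993.
\bibitem{kw} H. J. Kushner and P. A. Whiting, ``Convergence of proportional-fair sharing algorithms under general conditions,'' {\em IEEE Trans. Wireless Commun.}, vol. 3, 2004.
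\bibitem{run} M. J. Neely, ``Optimal convergence and adaptation for utility optimal opportunistic scheduling,'' arXiv:1710.01342, 2017.
\bibitem{salem} T. Si Salem, G. Iosifidis, and G. Neglia, ``Enabling long-term fairness in dynamic resource allocation,'' {\em Proc. ACM Meas. Anal. Comput. Syst.}, vol. 6, no. 3, 2022.
\bibitem{lsv} L. Lov\'asz, J. Spencer, and K. Vesztergombi, ``Discrepancy of set-systems and matrices,'' {\em European J. Combin.}, vol. 7, 1986.
\bibitem{cube} J.-C. Deville and Y. Till\'e, ``Efficient balanced sampling: The cube method,'' {\em Biometrika}, vol. 91, 2004.
\end{thebibliography}

\end{document}
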